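# The Price of Removing Risk Bias from Market Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of removing risk bias from a subsidized prediction market that may pay in lotteries. There are $n$ outcomes and $T$ myopic expected-utility maximizers. Each acts once, may abstain, and has an unknown Arrow-Pratt measure of absolute value at most $\alpha$. The market must be at least as deep as the logarithmic market scoring rule (LMSR) with parameter $b$, where $\alpha b\le 1/10$. Its subsidy is its worst-case loss, averaged only over its own lotteries. We show that the least subsidy that elicits beliefs exactly is $b\ln n+\Theta(\alpha b^2T)$. In contrast, if reports may deviate from beliefs by a large enough constant times $\alpha b$ in total variation, then $b\ln n$ suffices for every $T$. This threshold is tight up to a constant factor for all market makers on a binary event, and for market makers that pay the LMSR in expectation on any number of outcomes. In these cases we determine, up to universal constants, the largest liquidity compatible with a given budget and a given tolerance for risk bias.

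**Key words:** prediction markets, market scoring rules, risk aversion, lottery payments, voluntary participation, market depth, market liquidity

## 1. Introduction

A subsidized prediction market makes three promises to its organizer. The market is liquid, the subsidy does not grow with the number of participants, and each participant moves the price to her own belief. The LMSR of Hanson (2003) keeps all three when agents are myopic and risk neutral. Otherwise the third promise fails. Karimi and Dimitrov (2018) call the gap between belief and report the *deviation*, and relate it to liquidity when risk preferences are unknown but bounded. They propose to maximize liquidity subject to a budget and a bound on deviation. They solve this problem numerically for three families of deterministic rules, and ask for the optimum over all market scoring rules.

Lottery payments appear to make the problem unnecessary. A single forecaster who is paid in chances of winning a fixed prize reports truthfully, whatever her risk attitude (Smith 1961, Allen 1987, Karni 2009). Karimi and Dimitrov set lotteries aside because people dislike them. Dimitrov et al. (2015) do use lotteries in a market, and find that under their axioms rewards must decay exponentially in the number of agents. Their result, however, allows unbounded risk aversion. This leaves a basic question. When risk preferences are bounded, can any market maker keep all three promises, and if not, what is the best trade-off?

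We show that none can, and we quantify the trade-off. The obstacle is that participation is voluntary. A market with small deviation must expose even an almost uninformed agent to risk. It must compensate the most risk-averse such agent, and then every risk-neutral agent with no information can collect the compensation.

Let $\alpha$ bound the agents' Arrow-Pratt measure, let $b$ be the liquidity, and assume $\alpha b\le1/10$. Subsidies are averaged over the market maker's lotteries, and $c,C>0$ are universal constants. Our contributions are as follows.

1) We construct a lottery version of the LMSR with no deviation. It costs an extra $C\alpha b^2$ per agent, whatever the price and the number of outcomes.

2) We construct a second version that costs nothing extra and has deviation at most $C\alpha b$. The worst-case deviation of the deterministic LMSR is 1 for every $b>0$.

3) We prove that every market maker of depth at least $b$ and deviation at most $c\alpha b/n$ needs a subsidy of $b\ln n+c\alpha b^2T$. This holds for randomized and history-dependent market makers. For lottery versions of the LMSR, it holds already at deviation $c\alpha b$.

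4) We show that a nonincreasing liquidity schedule $b_1,b_2,\dots$ is compatible with exact elicitation and a finite subsidy if and only if $\sum_t b_t^2<\infty$.

5) We solve the design problem of Karimi and Dimitrov, with lotteries allowed, up to universal constant factors. For budget $\bar B$ and tolerance $\bar D\le 1/4$, the optimal liquidity is

$$b^\star\asymp\min\left\{\frac1\alpha,\ \frac{\bar B}{\ln n},\ \frac{\bar D}{\alpha}+\sqrt{\frac{\bar B}{\alpha T}}\right\}. \tag{1}$$

The formula holds over all market makers if $n=2$ or $\bar D=0$, and over lottery versions of the LMSR for all $n$ and $\bar D$. Its first term reflects our restriction on $\alpha b$.

For a market organizer, the last term of (1) shows two ways to obtain liquidity. She can tolerate bias, or she can pay to remove it. The second is cheap when there are few traders, as in the corporate markets that motivate this literature.

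## 2. Related Work and Background

Section 2.1 reviews risk bias in deterministic markets, and Section 2.2 reviews lottery payments. Section 2.3 presents the model.

### 2.1. Risk Aversion in Market Scoring Rules

Let $\Omega=\{1,\dots,n\}$, $n\ge2$, and let $\Delta$ be the set of strictly positive probability vectors on $\Omega$. We write $\|p-r\|=\frac12\sum_\omega|p_\omega-r_\omega|$ and $\mathrm{KL}(p\|r)=\sum_\omega p_\omega\ln(p_\omega/r_\omega)$. Functions of vectors act coordinatewise, and $p(A)=\sum_{\omega\in A}p_\omega$.

In the LMSR, an agent who moves the price from $q$ to $r$ receives $b\ln(r_\omega/q_\omega)$ if $\omega$ occurs. From a uniform initial price, these payments total at most $b\ln n$. An agent with belief $p$ and constant absolute risk aversion $\alpha$ reports

$$r_\omega\propto p_\omega^{1/(1+\alpha b)}\,q_\omega^{\alpha b/(1+\alpha b)} \tag{2}$$

(Abernethy et al. 2014, Chakraborty and Das 2015). Fixing $p_1$ near 1 and letting $q_1\to0$ gives $r_1\to0$. Thus the worst-case deviation is 1, however small $b$ is.

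Dudík et al. (2017) bound the bias that a market maker induces in the equilibrium price among traders with exponential utility. Chambers et al. (2019) characterize the optimal report of a single agent with general preferences. Liu and Saona (2026) design deterministic scoring rules for one agent whose exponential utility is known.

### 2.2. Lottery Payments

Deterministic payments cannot elicit probabilities exactly when utility is unknown, while lotteries can (Lambert 2011, Schlag and van der Weele 2013). The usual construction converts a bounded score into the probability of winning a prize (Hossain and Okui 2013). For a score with range of order $b$, the risk premium of this lottery is $O(\alpha b^2)$. The logarithmic score is unbounded, and even after truncation its range grows with $n$. Obtaining a premium that depends on neither the price nor $n$ requires a different construction.

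We use two further ideas from earlier work. Schervish (1989) writes binary proper scores as mixtures of elementary decision problems. Zhang et al. (2025) obtain stochastically dominant truthfulness in peer prediction with less noise by rounding parts of a score separately. The threshold sets in our decomposition resemble those in Kelly's (1956) solution of a horse race with a track take.

The closest work is that of Dimitrov et al. (2015). They give a randomized sequential mechanism that is myopically truthful for every degree of risk aversion, and prove that normalized rewards must sometimes be exponentially small. Their axioms and their measure of reward differ from ours, so the results are not formally comparable. Corollary 1 below answers the corresponding question for bounded risk preferences.

### 2.3. Model Set-up

Agents $1,\dots,T$ arrive in turn, and each acts once. An agent has a belief $p\in\Delta$ and a utility $u\in\mathcal U_\alpha$, both unknown to the market maker. Here $\alpha>0$, and $\mathcal U_\alpha$ consists of the twice continuously differentiable $u:\mathbb R\to\mathbb R$ with $u'>0$ and $|u''|\le\alpha u'$, normalized so that $u(0)=0$ and $u'(0)=1$. An agent may be risk averse, risk seeking, or each at different payments. She maximizes the expected utility of her own payment.

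The initial price is uniform. A *market maker* offers each agent a menu of orders, which may depend on all earlier actions. An order $m$ specifies a report $r(m)\in\Delta$, which becomes the new price. For each outcome it also specifies a random payment $X(m,\omega)$ with finite mean $S(m,\omega)$ and well-defined, possibly infinite, expected utilities. We write $S(m)$ for the vector of means.

Every $r\in\Delta$ is the report of at least one order. Several orders may share a report, so the agent may be offered a choice of lotteries. She may also *abstain*, in which case she receives 0 and the price is unchanged. An *action* is an order or abstention.

**Definition 1 (Depth)** *A menu has depth at least $b$ if, for all orders $m$ and $m'$,*

$$r(m)\cdot\big(S(m)-S(m')\big)\ \ge\ b\,\mathrm{KL}\big(r(m)\,\|\,r(m')\big). \tag{3}$$

*A menu offered at price $q$ is logarithmic with parameter $b$ if $S(m)=b\ln(r(m)/q)+f$ for all $m$, where the number $f$ is called the bonus. A market maker has either property if all its menus do.*

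Condition (3) says that an order is optimal for a risk-neutral agent who believes its report, and that moving the price elsewhere costs her at least as much as in the LMSR. For a smooth binary market scoring rule, it says that market depth at each price $r$ is at least $b/(r(1-r))$. This is the comparison used by Chen and Pennock (2007) and Karimi and Dimitrov (2018). Logarithmic menus satisfy (3) with equality.

**Definition 2 (Deviation)** *A menu has deviation at most $D$ if, for every $p\in\Delta$ and $u\in\mathcal U_\alpha$, each action whose resulting price $r$ has $\|r-p\|>D$ is strictly worse than some action whose resulting price is within $D$ of $p$. A market maker has deviation at most $D$ if all its menus do.*

In particular, every optimal action leaves the price within $D$ of the agent's belief. For $D=0$, beliefs are elicited exactly.

**Definition 3 (Subsidy)** *The subsidy of a market maker is the supremum, over outcomes $\omega$ and finite sequences of actions, of the total expected payment $\sum_t S(m_t,\omega)$.*

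The expectation here is only over the market maker's own lotteries. For a deterministic market maker, the subsidy is the usual worst-case loss.

## 3. Deviation

In this section we construct two logarithmic market makers. Both pay large gains through a lottery ticket, which we describe first. Fix the price $q$, and let $q_{\min}$ be its smallest coordinate. For a report $r$, put

$$\ell=r/q,\qquad z=\min\{\ell,2\},\qquad \theta=\tfrac12\,q\cdot(\ell-2)_+=\tfrac12(1-q\cdot z). \tag{4}$$

For each $\delta>0$, consider an elementary decision. The agent either takes a sure score of 2, or names an event $A$ and scores $1/(\delta+q(A))$ if it occurs. The market maker takes this decision for her, using her report. Formally, let

$$\lambda_\delta(r)=\max_{A\subseteq\Omega}\frac{r(A)}{\delta+q(A)},\qquad A_\delta(r)=\{\omega:\ell_\omega>\lambda_\delta(r)\},$$

$$s_\delta(r,\omega)=\begin{cases}\dfrac{\mathbf 1\{\omega\in A_\delta(r)\}}{\delta+q(A_\delta(r))}, & \delta<\theta,\\[2mm] 2, & \delta\ge\theta.\end{cases} \tag{5}$$

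Attach to decision $\delta$ the prize $M(\delta)=6\ln^2\!\big(5/(\delta+q_{\min})\big)$. A *ticket of size* $\tau\in[\theta,1]$ draws $\delta$ from the sub-probability density $2s_\delta(r,\omega)/M(\delta)$ on $(0,\tau)$ and pays $M(\delta)$. With the remaining probability it pays 0.

By Lemma 1 in the Appendix, the elementary scores integrate over $(0,\theta)$ to $\ln(\ell_\omega/z_\omega)$. A ticket can therefore deliver arbitrarily large logarithmic gains. Yet at the report $r=q$ all elementary scores equal 2, and the ticket's variance is bounded by a universal constant.

Our first market maker also randomizes losses. For $k\ge0$ let $t_k=2e^{-k}$. For $k\ge1$ let $z^k_\omega$ be the point of $[t_k,t_{k-1}]$ nearest to $\ell_\omega$. Let $N$ be a nonnegative random integer with

$$\Pr(N\ge k)=\tfrac13L_k(r,\omega),\qquad L_k(r,\omega)=\ln\frac{t_{k-1}}{z^k_\omega}+q\cdot z^k. \tag{6}$$

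Put $\varepsilon=\alpha b$ and $\beta=\ln2+2/(e-1)$. The market maker $\mathcal E$ has one order per report. It tosses a fair coin and pays

$$C_0\alpha b^2+b\beta+b\times\begin{cases}\text{a ticket of size }1/2 & \text{on heads},\\ -6N & \text{on tails}.\end{cases} \tag{7}$$

**Theorem 1** *There is a universal constant $C_0$ such that the following holds whenever $\alpha b\le1/10$. The market maker $\mathcal E$ is logarithmic with parameter $b$ and bonus $C_0\alpha b^2$, and has deviation 0. Moreover, under any belief, the payment from the truthful report first-order stochastically dominates the payment from every other report.*

The bonus compensates for the risk in (7), which is present even when $r=q$. To dispense with the bonus, we let this risk shrink with the size of the trade. Put

$$\chi=q\cdot(z-1)^2,\qquad \kappa=\tfrac12(\chi+\varepsilon^2),\qquad \tau=\theta+\tfrac12\kappa. \tag{8}$$

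The market maker $\mathcal Z$ has one order per report. It tosses a fair coin and pays

$$b\times\begin{cases}\text{a ticket of size }\tau & \text{on heads},\\ 2(\ln z_\omega-\kappa) & \text{on tails}.\end{cases} \tag{9}$$

An agent can now change her exposure by shading her report. Theorem 2 says that she shades it only slightly, uniformly over prices and outcome spaces.

**Theorem 2** *There is a universal constant $C_1$ such that, whenever $\alpha b\le1/10$, the market maker $\mathcal Z$ is logarithmic with parameter $b$ and bonus 0, and has deviation at most $C_1\alpha b$.*

## 4. Deviation and Liquidity

Section 4.1 shows that a small deviation forces a payment to uninformed agents. Section 4.2 derives the least subsidy, and Section 4.3 the optimal liquidity. In this section $c=10^{-8}$ and $C=\max\{C_0,C_1\}$. We have not tried to optimize these constants.

### 4.1. Market Depth and Rent

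Consider a menu offered at price $q$. By (3), $q\cdot S(m)$ takes the same value for all orders with report $q$. We call this value the *rent*. It is the expected gain of an agent who agrees with the market and says so.

**Theorem 3** *Let $\alpha b\le1$. Suppose that a menu offered at the uniform price has deviation at most $D$, and that either*

*i) it has depth at least $b$, and $D\le c\alpha b/n$; or*

*ii) it is logarithmic with parameter $b$, and $D\le c\alpha b$.*

*Then its rent is at least $c\alpha b^2$.*

The proof follows a chain of incentive constraints, in the spirit of information-rent arguments (Myerson 1981). An agent who moves the price far bears a risk premium of order $\alpha b^2$. She does not imitate an agent with a slightly less extreme belief, so that agent's premium must be almost as large. Along the whole chain the premium falls by only a constant factor, and at the end of the chain it must be paid as rent. In case (i), the menu may be much deeper than $b$ in places. We handle this by starting each step from the previous agent's report, so that the errors telescope.

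### 4.2. The Least Subsidy

Let $B(n,T,\alpha,b,D)$ be the infimum of the subsidy over market makers with depth at least $b$ and deviation at most $D$. Let $B_{\log}\ge B$ be the same infimum over logarithmic market makers with parameter $b$. Our main result describes two regimes.

**Theorem 4** *Let $n\ge2$, $T\ge1$ and $\alpha b\le1/10$.*

*i) If $C\alpha b\le D\le1/4$, then $\frac13 b\ln n\le B\le B_{\log}\le b\ln n$.*

*ii) If $0\le D\le c\alpha b/n$, then*

$$b\ln n+c\,\alpha b^2T\ \le\ B\ \le\ b\ln n+C\,\alpha b^2T. \tag{10}$$

*iii) If $0\le D\le c\alpha b$, then (10) holds with $B_{\log}$ in place of $B$.*

Thus a market with fixed depth and no risk bias cannot have a subsidy that is bounded in $T$. On the other hand, if $T\le(\ln n)/(\alpha b)$, removing all risk bias multiplies the LMSR subsidy by at most a universal constant.

An organizer who does not know $T$ can let liquidity decline instead. The next result says how fast it must decline.

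**Corollary 1** *Let agents arrive indefinitely, and let $1/(10\alpha)\ge b_1\ge b_2\ge\dots>0$. Consider market makers with deviation 0 whose menus for agent $t$ have depth at least $b_t$. Their least subsidy is within universal constant factors of $b_1\ln n+\alpha\sum_tb_t^2$. In particular, it is finite if and only if $\sum_tb_t^2<\infty$.*

For example, liquidity proportional to $1/(\sqrt t\,\ln(t+1))$ is affordable, and liquidity proportional to $1/\sqrt t$ is not.

### 4.3. Optimizing Liquidity

Given a budget $\bar B>0$ and a tolerance $\bar D\in[0,1/4]$, the organizer's problem is

$$\begin{aligned}b^\star=\sup\ \ &b\\ \text{subject to: }\ &0<b\le1/(10\alpha),\\ &\text{some market maker has depth at least }b,\\ &\text{deviation at most }\bar D,\text{ and subsidy at most }\bar B.\end{aligned}\tag{P}$$

**Corollary 2** *If $n=2$ or $\bar D=0$, then $b^\star$ satisfies (1), with universal constants. If (P) is restricted to logarithmic market makers with parameter $b$, then (1) holds for all $n$ and all $\bar D\in[0,1/4]$. In each case, one of $\mathcal E$ and $\mathcal Z$ is optimal up to a universal constant factor.*

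## 5. Conclusion

Lottery payments remove risk bias from a single forecast, but in a market with voluntary participation they do so at a price. For $\alpha b\le1/10$, that price is of order $\alpha b^2$ per agent, whatever the number of outcomes. It can be avoided entirely by accepting a deviation of order $\alpha b$.

Our results have several limits. The constants are far apart, so (1) is a scaling law and not a numerical prescription. For general market makers on many outcomes, we do not know whether the factor $1/n$ in Theorem 3(i) is necessary. Our lotteries have rare large prizes, so the upper bounds control expected and not realized payments. Finally, we do not treat agents who trade repeatedly or strategically, or mechanisms that publish an estimate other than the trading price in the sense of (3). Each of these is a direction for future work.

## Appendix A: Proofs

In the proofs of Theorems 1–3, we divide payments by $b$ and replace $u(x)$ by $u(bx)/b$. Thus $b=1$ and $u\in\mathcal U_\varepsilon$. Since $|(\ln u')'|\le\varepsilon$,

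$$e^{-\varepsilon|x|}\le u'(x)\le e^{\varepsilon|x|},\qquad u(x)\ge u_\varepsilon(x):=\frac{1-e^{-\varepsilon x}}{\varepsilon}. \tag{A1}$$

We use Pinsker's inequality $\mathrm{KL}(p\|r)\ge2\|p-r\|^2$, the bound $\mathrm{KL}(p\|r)\le\sum_\omega(p_\omega-r_\omega)^2/r_\omega$, and

$$x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2\qquad(x,y>0). \tag{A2}$$

The last follows from $\ln\sqrt{y/x}\le\sqrt{y/x}-1$.

**Lemma 1** *For $p,r\in\Delta$, $\delta>0$ and $\tau\in[\theta,1]$:*

*i) $p\cdot s_\delta(r)\le p\cdot s_\delta(p)=\max\{2,\lambda_\delta(p)\}$;*

*ii) $\int_0^\tau s_\delta(r,\omega)\,d\delta=\ln(\ell_\omega/z_\omega)+2(\tau-\theta)$;*

*iii) $\int_0^1 2s_\delta(r,\omega)/M(\delta)\,d\delta<1$, so tickets are well defined.*

*Proof.* i) For $\lambda>0$, the maximum of $r(A)-\lambda q(A)$ is $\sum_\omega(r_\omega-\lambda q_\omega)_+$, and it is attained by $\{\ell>\lambda\}$. This maximum exceeds $\lambda\delta$ exactly when $\lambda<\lambda_\delta(r)$, and equals $\lambda\delta$ at $\lambda=\lambda_\delta(r)$. Hence $A_\delta(r)$ attains the maximum defining $\lambda_\delta(r)$. Taking $\lambda=2$ shows that $\lambda_\delta(r)>2$ if and only if $\delta<\theta$.

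Applied to the report $p$, these facts give the equality. The inequality holds because $p\cdot s_\delta(r)$ is either 2 or of the form $p(A)/(\delta+q(A))$.

ii) The interval $(\theta,\tau)$ contributes $2(\tau-\theta)$. If $\theta=0$, then $\ell=z$ and we are done. Otherwise $\lambda_\delta(r)$ decreases continuously from $\max_\omega\ell_\omega$ to 2 as $\delta$ runs over $(0,\theta)$. The set $A_\delta(r)$ changes finitely often. Between changes, $\lambda_\delta=r(A_\delta)/(\delta+q(A_\delta))$, so

$$s_\delta(r,\omega)=-\mathbf 1\{\lambda_\delta<\ell_\omega\}\,\frac{d}{d\delta}\ln\lambda_\delta .$$

The integral over $(0,\theta)$ is therefore $(\ln(\ell_\omega/2))_+=\ln(\ell_\omega/z_\omega)$.

iii) For $\delta\le1$ we have $\delta+q_{\min}\le3/2$, so $s_\delta\le3/(\delta+q_{\min})$. The integral is at most $\int_0^{3/2}dx/(x\ln^2(5/x))=1/\ln(10/3)<1$. □

**Lemma 2** *For $p,r\in\Delta$:*

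*i) $L_k(r,\omega)$ lies in $[0,3]$, is nonincreasing in $k$, and equals $t_{k-1}$ once $t_{k-1}\le\min_j\ell_j$. Hence $N$ is well defined.*

*ii) $p\cdot L_k(r)\ge p\cdot L_k(p)$.*

*iii) $\sum_{k\ge1}L_k(r,\omega)=\beta-\ln z_\omega+q\cdot z$.*

*Proof.* i) The first term of $L_k$ is $\ln(t_{k-1}/\ell_\omega)$ truncated to $[0,1]$. The second lies in $[t_k,t_{k-1}]$. Both are nonincreasing in $k$, and the remaining claims follow.

ii) We have $p\cdot L_k(r)=\ln t_{k-1}+\sum_\omega(q_\omega z^k_\omega-p_\omega\ln z^k_\omega)$. Each summand is minimized over $[t_k,t_{k-1}]$ at the point nearest to $p_\omega/q_\omega$.

iii) The first terms sum to $\ln(2/z_\omega)$. Also $\sum_{k\ge1}(z^k-t_k)=z$ and $\sum_{k\ge1}t_k=2/(e-1)$. □

**Proof of Theorem 1.** Let $Y$ be the ticket on heads and $-6N$ on tails. By Lemma 1(ii) and (4), heads contributes $\ln(\ell_\omega/z_\omega)+q\cdot z$ to the mean of $Y$. By Lemma 2(iii), tails contributes $-\beta+\ln z_\omega-q\cdot z$. So the payment has mean $\ln\ell_\omega+C_0\varepsilon$, as claimed.

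Now draw $\omega$ from $p$. Then

$$\Pr(Y>x)=\int_{\{\delta<1/2:\ M(\delta)>x\}}\frac{p\cdot s_\delta(r)}{M(\delta)}\,d\delta\qquad(x\ge0),$$

$$\Pr(Y\le x)=\tfrac16\,p\cdot L_{\lceil -x/6\rceil}(r)\qquad(x<0).$$

By Lemmas 1(i) and 2(ii), the report $p$ maximizes the first probability and minimizes the second. This is stochastic dominance.

All expected utilities are finite, since $M$ is bounded for fixed $q$, $\Pr(N\ge k)=O(e^{-k})$, and $6\varepsilon<1$. For $r\ne p$, the means differ by $\mathrm{KL}(p\|r)>0$. The distribution functions therefore differ on a set of positive measure. As $u'>0$, the report $p$ is strictly better than $r$.

It remains to rule out abstention. It suffices to show that reporting $q$ has positive expected utility. At $r=q$, the variable $X_0=\beta+Y$ has mean 0, and its law does not depend on $\omega$. The ticket has second moment

$$\int_0^{1/2}4M(\delta)\,d\delta\le24\int_0^{1/2}\ln^2(5/\delta)\,d\delta<\infty,$$

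and $\Pr(N\ge k)\le e^{-(k-1)}$ for $k\ge1$. Hence $\mathbb E\big[X_0^2e^{\max\{-X_0,0\}/10}\big]\le C_0$ for a universal constant, which we take as the $C_0$ of the theorem. Taylor's theorem gives

$$\mathbb E\,e^{-\varepsilon X_0}\le1+C_0\varepsilon^2/2<e^{C_0\varepsilon^2}.$$

By (A1), $\mathbb E\,u(X_0+C_0\varepsilon)\ge\mathbb E\,u_\varepsilon(X_0+C_0\varepsilon)>0$. □

**Proof of Theorem 2.** Since $\chi\le1$ and $\theta\le1/2$, we have $\kappa\le1$ and $\varepsilon^2/4\le\tau\le1$. By Lemma 1(ii), the mean payment is $\ln(\ell_\omega/z_\omega)+\kappa+\ln z_\omega-\kappa=\ln\ell_\omega$. It remains to bound the deviation.

All $O(\cdot)$ constants below are universal. No distance exceeds 1, so by enlarging $C_1$ we may assume that $\varepsilon$ is small enough that $6\varepsilon\ln^2(20/\varepsilon^2)\le1/2$.

Fix $p$ and $u$. Put $w(y)=u(2y)/2$ and $a(\delta)=u(M(\delta))/M(\delta)>0$. The expected utility of the report $r$ is

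$$J(r)=p\cdot w(\ln z-\kappa)+\int_0^\tau a(\delta)\,p\cdot s_\delta(r)\,d\delta. \tag{A3}$$

For $\varepsilon^2/4\le\delta\le1$ we have $\varepsilon M(\delta)\le1/2$, so (A1) gives

$$a(\delta)\ge\tfrac12,\qquad|a(\delta)-1|\le2\varepsilon M(\delta)=O(\varepsilon/\sqrt\delta). \tag{A4}$$

For $0<x\le2$ and $0\le k\le1$, both $|w'(\ln x-k)-1|$ and $|\ln w'(\ln x-k)|$ are at most

$$\gamma(x):=e^{2\varepsilon(1+|\ln x|)}-1\le4\varepsilon\, e^{(1+|\ln x|)/2}\le14\varepsilon/\sqrt x. \tag{A5}$$

The first inequality uses convexity of the exponential and $4\varepsilon\le1$.

A star denotes the value of a quantity at the truthful report $p$. Define

$$d^2=q\cdot\big(\sqrt z-\sqrt{z^*}\big)^2,\qquad R_\delta=p\cdot\big(s_\delta(p)-s_\delta(r)\big),\qquad R=\int_0^1a(\delta)R_\delta\,d\delta.$$

By Lemma 1(i), $R_\delta\ge0$. Since $z,z^*\le2$, the Cauchy-Schwarz and triangle inequalities in $L^2(q)$ give

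$$q\cdot|z-z^*|=O(d),\qquad\big|\sqrt\chi-\sqrt{\chi^*}\big|=O(d),\qquad|\kappa-\kappa^*|=O(d). \tag{A6}$$

Let $A^*=\{\ell^*>2\}$. Every event $A$ satisfies $p(A)\le2\theta^*+2q(A)$, with equality for $A^*$. Consequently

$$p\cdot s_\delta(p)-2\ge\frac{2(\theta^*-\delta)}{\delta+q(A^*)}\qquad(\delta<\theta^*). \tag{A7}$$

*Step 1: the ticket size is stable.* We show that

$$\big|\sqrt\tau-\sqrt{\tau^*}\big|=O\big(d+\sqrt R+\varepsilon\big). \tag{A8}$$

Let $\bar\tau=\max\{\tau,\tau^*\}$. If $\theta<\delta<\theta^*$, then $s_\delta(r)=2$, so $R_\delta$ is bounded below by (A7). Here $\delta+q(A^*)\le\theta^*+\chi^*\le4\bar\tau$.

If $\theta^*<\delta<\theta$, put $A=A_\delta(r)\subseteq\{\ell>2\}$. Then

$$R_\delta=2-\frac{p(A)}{\delta+q(A)}\ge\frac{2(\delta-\theta^*)}{\delta+q(A)},\qquad \delta+q(A)\le\theta+\chi\le4\bar\tau.$$

In both cases $R_\delta\ge|\delta-\theta^*|/(2\bar\tau)$.

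If $|\theta-\theta^*|\ge\varepsilon^2$, then (A4) applies on the upper half of the interval between $\theta$ and $\theta^*$. Integrating there gives $R\ge(\theta-\theta^*)^2/(32\bar\tau)$. If $|\theta-\theta^*|<\varepsilon^2$, then $|\theta-\theta^*|/\sqrt{\bar\tau}\le2\varepsilon$. Finally, $\tau=\theta+(\chi+\varepsilon^2)/4$ implies

$$\big|\sqrt\tau-\sqrt{\tau^*}\big|\le\frac{|\theta-\theta^*|}{\sqrt{\bar\tau}}+\frac12\big|\sqrt\chi-\sqrt{\chi^*}\big|.$$

With (A6), this proves (A8).

*Step 2: misreporting is costly.* We show that, for every report $r$,

$$J(p)-J(r)\ge\tfrac12(d^2+R)-O(\varepsilon^2). \tag{A9}$$

Since $s_\delta(r)=2$ for $\delta\ge\tau$, the integral in (A3) equals $2\int_0^\tau a+\int_0^1a\,(p\cdot s_\delta(r)-2)$. Also $2\tau=1-q\cdot z+\kappa$. Therefore $J(p)-J(r)=I_1+I_2+I_3+R$, where

$$I_1=p\cdot\big[w(\ln z^*-\kappa^*)-w(\ln z^*-\kappa)\big]+\kappa^*-\kappa,$$

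$$I_2=\sum_\omega q_\omega\int_{z_\omega}^{z^*_\omega}\left(\frac{\ell^*_\omega\,w'(\ln x-\kappa)}{x}-1\right)dx,\qquad I_3=2\int_\tau^{\tau^*}(a(\delta)-1)\,d\delta.$$

By (A5), $|I_1|\le14\varepsilon|\kappa-\kappa^*|\sum_\omega p_\omega/\sqrt{z^*_\omega}$. The sum is at most $q\cdot(\sqrt{\ell^*}+\ell^*)\le2$, so $|I_1|=O(\varepsilon d)$. By (A4) and (A8), $|I_3|=O(\varepsilon(d+\sqrt R+\varepsilon))$.

For $I_2$, consider one outcome and drop its index. If $z<z^*$, use $\ell^*\ge z^*$ and $y-1\ge\ln y$. The integrand is then at least $\ln(z^*/x)-\gamma(x)$, and

$$\int_z^{z^*}\ln(z^*/x)\,dx=z\ln(z/z^*)-z+z^*.$$

If $z>z^*$, then $z^*<2$, so $\ell^*=z^*$. The integral is at least $\int_{z^*}^z(1-z^*/x-\gamma(x))\,dx$, and

$$\int_{z^*}^z(1-z^*/x)\,dx=z^*\ln(z^*/z)-z^*+z.$$

In both cases, by (A2) and (A5), the integral is at least $(\sqrt z-\sqrt{z^*})^2-28\varepsilon|\sqrt z-\sqrt{z^*}|$. Thus $I_2\ge d^2-28\varepsilon d$. Adding the terms gives $J(p)-J(r)\ge d^2+R-O(\varepsilon(d+\sqrt R+\varepsilon))$, which implies (A9).

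*Step 3: large bets are placed in the right proportions.* Let $H=\{\ell\ge2\}$. Call $r$ *aligned* if $r=\max\{2q,\xi p\}$ on $H$ for some $\xi\ge0$. We show that a report that is not aligned is strictly worse than some aligned report.

Let $r$ not be aligned. Then $\theta>0$, since otherwise $\xi=0$ would work. Define $\tilde r=r$ off $H$ and $\tilde r=\max\{2q,\xi p\}$ on $H$, choosing $\xi>0$ so that $\tilde r(H)=r(H)$. The report $\tilde r$ is aligned, and has the same $z,\theta,\kappa,\tau$ as $r$.

For $\delta<\theta$, we have $A_\delta(r)\subseteq H$. Moreover $\xi p\le\tilde r$ on $H$, with equality on $A_\delta(\tilde r)$. Hence

$$\xi\,p\cdot s_\delta(r)\le\tilde r\cdot s_\delta(r)\le\tilde r\cdot s_\delta(\tilde r)=\xi\,p\cdot s_\delta(\tilde r).$$

By Lemma 1(ii), the difference between the two ends integrates over $(0,\theta)$ to

$$\sum_{\omega\in H}\xi p_\omega\ln\frac{\tilde r_\omega}{r_\omega}>\sum_{\omega\in H}\frac{\xi p_\omega}{\tilde r_\omega}(\tilde r_\omega-r_\omega)\ge\sum_{\omega\in H}(\tilde r_\omega-r_\omega)=0.$$

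The second inequality holds because $\xi p_\omega<\tilde r_\omega$ only when $\tilde r_\omega=2q_\omega\le r_\omega$. Since $a>0$, (A3) gives $J(\tilde r)>J(r)$.

*Step 4: the distance of an aligned report from the belief.* We show that every aligned $r$ satisfies

$$\|r-p\|=O\big(d+\sqrt R+\varepsilon^2\big). \tag{A10}$$

Put $y=(\ell-2)_+$, $y^*=(\ell^*-2)_+$ and $\mu=\sum_{\omega\notin H}q_\omega y^*_\omega$. On $H$ we have $y=(\xi\ell^*-2)_+$, so $y-y^*$ has one sign there. Off $H$ we have $y=0$. Therefore

$$q\cdot|y-y^*|\le|q\cdot(y-y^*)|+2\mu=|q\cdot(z-z^*)|+2\mu.$$

Since $\ell=z+y$, (A6) gives $\|r-p\|=O(d+\mu)$.

To bound $\mu$, suppose $\mu\ge\varepsilon^2$, and note that $\theta^*\ge\mu/2$. Every $A\subseteq H$ satisfies $p(A)\le2\theta^*-\mu+2q(A)$. So $p\cdot s_\delta(r)\le2$ whenever $\delta>\theta^*-\mu/2$. Also $\theta^*+q(A^*)=p(A^*)/2\le1/2$. By (A7), $R_\delta\ge4(\theta^*-\delta)$ on $(\theta^*-\mu/4,\theta^*)$. On this interval $\delta\ge\varepsilon^2/4$, so (A4) gives $R\ge\mu^2/16$. In all cases, then, $\mu\le\varepsilon^2+4\sqrt R$. This proves (A10).

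*Step 5: conclusion.* By (A9) and (A10), there is a universal $c'>0$ such that every aligned $r$ satisfies

$$J(p)-J(r)\ge c'\|r-p\|^2-O(\varepsilon^2).$$

The report $q$ is aligned, and $J(q)\ge w(-\varepsilon^2/2)\ge-\varepsilon^2$. So the same bound holds for abstention, with $r=q$ and 0 in place of $J(r)$.

Choose $C_1$ so that the right side is positive whenever $\|r-p\|>C_1\varepsilon$. Abstention or an aligned report at such a distance is then strictly worse than reporting $p$. Any other report at such a distance is strictly worse than an aligned report, which is either within $C_1\varepsilon$ of $p$ or is itself worse than reporting $p$. □

**Proof of Theorem 3.** Let $q$ be uniform and let $\rho$ be the rent. We use only agents with utility $u_\varepsilon$. The function $\varphi(x)=x-u_\varepsilon(x)$ is convex, and for $\varepsilon\le1$,

$$\varphi(x)\ge\varphi(|x|)\ge\frac\varepsilon3\min\{x^2,|x|\}. \tag{A11}$$

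The second inequality follows from $e^{-y}-1+y\ge y^2/3$ on $[0,1]$, and from convexity for $|x|>1$.

For an order $m$, let $P(m,\omega)=\mathbb E\,\varphi(X(m,\omega))$. By Jensen's inequality, $P(m)\ge\varphi(S(m))\ge0$. The order's expected utility under belief $p$ is $p\cdot(S(m)-P(m))$. By (3) and the option to abstain, the supremum of expected utility over actions is finite and nonnegative. Fix $\eta>0$. By Definition 2, each belief $p$ has an action within $\eta$ of this supremum whose resulting price is within $D$ of $p$. Call such an action *good* for $p$.

Let $K=\lceil10^6/\varepsilon\rceil$ and $h=1/(4K)$. Then $8c\varepsilon\le h\le\varepsilon/(4\cdot10^6)$. Let $v$ have $\lfloor n/2\rfloor$ coordinates equal to $1/n$, as many equal to $-1/n$, and any remaining coordinate equal to 0.

In each case we construct beliefs $p^1,\dots,p^K\ge q/2$ and orders $m_k$ that are good for them. Write $r^k,S^k,P^k$ for the data of $m_k$, and put

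$$\pi_k=p^k\cdot P^k,\qquad\sigma_k=q\cdot|S^k|.$$

By (A11) and Jensen's inequality,

$$\pi_k\ge\frac\varepsilon6\min\{\sigma_k^2,\sigma_k\}. \tag{A12}$$

We will establish

$$\pi_k\le9(\rho+h+K\eta)\ \text{ for all }k,\qquad\sigma_1+\sigma_K\ge\tfrac1{64}. \tag{A13}$$

Together these give $9(\rho+h+K\eta)\ge\varepsilon/(6\cdot128^2)\ge10^{-5}\varepsilon$. Letting $\eta\to0$ and using the upper bound on $h$ yields $\rho\ge c\varepsilon$, which is the theorem.

*Case (i).* Here $D\le h/(8n)$. Put $r^0=q$. For $k=1,\dots,K$, let $p^k=r^{k-1}+hv$, and choose a good action for $p^k$, with resulting price $r^k$. Each coordinate of $r^k-r^{k-1}-hv$ has absolute value at most $h/(8n)$. By induction, all coordinates of $p^k$ and $r^k$ lie in $[1/(2n),3/(2n)]$, and $r^k\ne q$. So the beliefs belong to $\Delta$, and the actions are orders. Moreover $p^{k+1}\le(1+3h)p^k$.

Comparing $m_1$ with abstention, and using $q\cdot S^1\le\rho$ from (3), gives

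$$\pi_1\le p^1\cdot S^1+\eta\le\rho+h\,v\cdot S^1+\eta.$$

Comparing $m_{k+1}$ with $m_k$ at the belief $p^{k+1}=r^k+hv$ gives

$$\begin{aligned}\pi_{k+1}&\le p^{k+1}\cdot P^k+p^{k+1}\cdot(S^{k+1}-S^k)+\eta\\ &\le(1+3h)\pi_k+h\,v\cdot(S^{k+1}-S^k)+\eta,\end{aligned}$$

because $r^k\cdot(S^{k+1}-S^k)\le0$ by (3).

Put $y_k=\pi_k-h\,v\cdot S^k+h$. By (A12), $|v\cdot S^k|\le\sigma_k\le1+6\pi_k/\varepsilon$. Since $h\le\varepsilon/12$, it follows that $y_k\ge\pi_k/2\ge0$. The two comparisons now read

$$y_1\le\rho+h+\eta,\qquad y_{k+1}\le y_k+3h\pi_k+\eta\le(1+6h)y_k+\eta.$$

Hence $\pi_k\le2e^{3/2}(\rho+h+K\eta)$, which gives the first part of (A13).

At least $n/3$ coordinates of $v$ are positive, and on each of them $r^k$ increases by at least $7h/(8n)$ per step. So $\|r^K-r^1\|\ge7(K-1)h/24\ge1/16$. Every coordinate of $|r^K-r^1|$ is at most $1/n$. Applying (3) in both directions, and then Pinsker's inequality, gives

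$$\sigma_1+\sigma_K\ge(r^K-r^1)\cdot(S^K-S^1)\ge4\|r^K-r^1\|^2\ge\tfrac1{64}.$$

*Case (ii).* Here $D\le h/8$ and $S(m)=\ln(r(m)/q)+\rho$. Put $p^k=q+khv$, and choose a good action for each $p^k$. It is an order, since $\|p^k-q\|\ge h/3>D$. Define

$$g^k=\ln(p^k/r^k)+P^k,\qquad G_k=p^k\cdot g^k=\mathrm{KL}(p^k\|r^k)+\pi_k\ge\pi_k.$$

Under a belief $p$, the order $m_k$ has expected utility $\rho+p\cdot\ln(p^k/q)-p\cdot g^k$. The negative part of $g^k_\omega$ is at most $(r^k_\omega-p^k_\omega)_+/p^k_\omega$, so $p^k\cdot|g^k|\le G_k+2D$.

Comparison with abstention gives $G_1\le\rho+\mathrm{KL}(p^1\|q)+\eta\le\rho+h^2+\eta$. Comparison of $m_{k+1}$ with $m_k$, together with $|v|\le2p^k$, gives

$$\begin{aligned}G_{k+1}&\le\mathrm{KL}(p^{k+1}\|p^k)+p^{k+1}\cdot g^k+\eta\\ &\le2h^2+G_k+2h(G_k+2D)+\eta\\ &\le(1+2h)G_k+3h^2+\eta.\end{aligned}$$

Thus $0\le\pi_k\le e^{1/2}(\rho+3Kh^2+K\eta)$. Since $3Kh^2\le h$, the first part of (A13) follows.

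For the second part, let $\hat r^k=\min\{r^k,2/n\}$. Truncation does not increase the distance to $p^k$, and the logarithm has slope at least $n/2$ on $(0,2/n]$. Therefore

$$\sigma_1+\sigma_K\ge q\cdot\big|\ln(r^K/r^1)\big|\ge\|\hat r^K-\hat r^1\|\ge\frac{(K-1)h}{3}-2D\ge\tfrac1{64}.\qquad\square$$

**Proof of Theorem 4.** We return to the original units. Logarithmic expected payments telescope to at most $b\ln n$ plus the bonuses. All upper bounds therefore follow from Theorems 1 and 2.

For the lower bounds, take a market maker with depth at least $b$ and finite subsidy $B'$. Consider a history with accumulated expected payment vector $Z$, and an available order $m$ with report $p$. For any available order $m'$ with report $r$, Definition 3 and (3) give

$$B'\ge r\cdot(Z+S(m'))\ge r\cdot(Z+S(m))+b\,\mathrm{KL}(r\|p).$$

Let $r$ tend to the vertex $\omega$, and average the resulting inequalities with weights $p_\omega$. Writing $\mathrm{Ent}(p)=-\sum_\omega p_\omega\ln p_\omega$, we obtain

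$$B'\ge p\cdot(Z+S(m))+b\,\mathrm{Ent}(p). \tag{A14}$$

For (ii) and (iii), let all $T$ agents report the uniform price $q$. By Theorem 3, each menu has rent at least $c\alpha b^2$. These reports are thus optimal for risk-neutral agents with belief $q$. Applying (A14) to the last agent gives $B'\ge c\alpha b^2T+b\ln n$.

For (i), let $p$ put weight $1/3$ on the uniform distribution $q$ and weight $2/3$ on outcome 1. Then $\|p-q\|\ge1/3>D$. By Definition 2, a risk-neutral first agent with belief $p$ strictly prefers some order to abstention. By (3), an order $m$ with report $p$ then has $p\cdot S(m)>0$. Concavity gives $\mathrm{Ent}(p)\ge\frac13\ln n$, and (A14) with $Z=0$ completes the proof. □

**Proof of Corollary 1.** Use $\mathcal E$ with parameter $b_t$ for agent $t$, and let $r^t$ be the price after she acts. For every $T$,

$$\sum_{t\le T}b_t\ln\frac{r^t_\omega}{r^{t-1}_\omega}=b_1\ln n+\sum_{t<T}(b_t-b_{t+1})\ln r^t_\omega+b_T\ln r^T_\omega\le b_1\ln n.$$

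So the subsidy is at most $b_1\ln n+C\alpha\sum_tb_t^2$.

Conversely, let every agent report the uniform price. Averaging over outcomes and applying Theorem 3 shows that the subsidy is at least $c\alpha\sum_tb_t^2$. Theorem 4(ii) with $T=1$ shows that it is also at least $b_1\ln n$. □

**Proof of Corollary 2.** By Theorems 2 and 1, respectively, $\mathcal Z$ and $\mathcal E$ are feasible with

$$b=\min\left\{\frac1{10\alpha},\frac{\bar B}{\ln n},\frac{\bar D}{C\alpha}\right\}\qquad\text{and}\qquad b=\min\left\{\frac1{10\alpha},\frac{\bar B}{2\ln n},\sqrt{\frac{\bar B}{2C\alpha T}}\right\},$$

where the first choice is omitted if $\bar D=0$. The larger value is at least a universal constant times the right side of (1).

Conversely, let $b$ be feasible, so that $b\le1/(10\alpha)$. The proof of the lower bound in Theorem 4(i) uses only $\bar D\le1/4$, so $b\le3\bar B/\ln n$. If $\bar D>c\alpha b/2$, then $b<2\bar D/(c\alpha)$. Otherwise Theorem 4(ii) applies when $n=2$ or $\bar D=0$, and Theorem 4(iii) applies to logarithmic market makers. Either gives $b\le\sqrt{\bar B/(c\alpha T)}$. □
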